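\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathtt{R}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}

\title{Online Learning of Schatten Operators: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online regression with linear operators between infinite-dimensional Hilbert spaces. Raman, Subedi, and Tewari proved that the minimax regret of the $p$-Schatten ball of radius $c$ is at most twice its sequential Rademacher complexity, and that this bound is in turn at most $6c^2T^{\max\{1/2,\,1-1/p\}}$. We give a short, self-contained proof of both inequalities for all $p\in[1,\infty]$. It needs no minimax theorem, symmetrization, Schatten duality, or uniform convexity of Schatten norms. The same argument gives the exact minimax regret. It also separates online learnability from sequential uniform convergence within the unit ball of the operator norm. These two results answer questions posed by those authors.
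\end{abstract}

\section{Introduction}

When the inputs and outputs of a regression problem are functions, a linear predictor is an operator between infinite-dimensional spaces. Guarantees that depend on the dimension are then of no use, and one assumes instead that the singular values of the operator decay. A bound on the $p$-Schatten norm is a standard assumption of this kind.

\citet{raman2024} studied this assumption in the adversarial online setting with squared loss. Their main theorem says that the $p$-Schatten ball $\Fcal_p$ of radius $c$ satisfies
\begin{equation}\label{eq:source}
\inf_{\Acal}\Reg_{\Acal}(T,\Fcal_p)\;\le\;2\Rad_T(\Fcal_p)\;\le\;6c^2\,T^{\max\{\frac12,\,1-\frac1p\}},
\end{equation}
where $\Reg_{\Acal}$ is the regret of a learner $\Acal$ and $\Rad_T$ is the sequential Rademacher complexity of the loss class. They obtain the first inequality from the general theory of \citet{rakhlin2015online,rakhlin2015sequential}, which applies a minimax theorem over spaces of probability measures in every round and then symmetrizes along a tree. For the second, they use H\"older's inequality for Schatten norms and a moment bound for random operators in the dual norm.

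In this paper, we prove \eqref{eq:source} without these tools. Our contributions are the following.
\begin{itemize}
\item[(1)] We give an elementary proof of \eqref{eq:source} for every $p\in[1,\infty]$. The learner is explicit and deterministic, and the first inequality holds without its factor of $2$.
\item[(2)] We show that this learner is exactly minimax for every $p$ and $T$. For $p\in[1,2]$, the minimax regret is $c^2(2\sqrt T-1)$. \citet{raman2024} left the rate open for $p<2$.
\item[(3)] We shorten their separation between online learnability and sequential uniform convergence. Our class is uniformly bounded in operator norm, which answers their second question.
\end{itemize}

Contribution (1) rests on two observations. First, on any $T$ inputs, an operator in $\Fcal_p$ agrees with an operator of controlled Hilbert--Schmidt norm. Hence ordinary gradient descent and the Cauchy--Schwarz inequality suffice for every $p$. Second, one explicit example shows that $\Rad_T(\Fcal_p)$ exceeds the regret of this learner, so no general theorem is needed to compare the two quantities. Contribution (2) reuses the example, and contribution (3) reuses the learner.

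\subsection{Related Works}

The only earlier proof of \eqref{eq:source} that we know of is that of \citet{raman2024}, which builds on the i.i.d.\ analysis of \citet{tabaghi2019}. Both papers compare the Schatten norms of a Rademacher sum of rank at most $T$. Our Lemma~\ref{lem:restrict} is the dual of that step, placed on the comparator so that it also serves the regret bound. The two random operators in our Rademacher upper bound, and the use of their second moments, come from those papers. Projecting onto the span of the data is the usual representer argument, which \citet{abernethy2009} and \citet{tabaghi2019} use to compute empirical risk minimizers. \citet{raman2024} also sketch a mirror descent learner based on the Clarkson--McCarthy inequality. That route gives the order of the regret, but neither of the inequalities involving $\Rad_T$.

Our learner is the rule of \citet{widrow1960} with its predictions shrunk toward zero. The potential argument for this rule in inner product spaces is due to \citet{cesa1996}. We follow the form in \citet{schapire2006}, and refer to \citet{kivinen1997} for vector outputs. For scalar targets, the bound in Lemma~\ref{lem:gd} can also be read off the analysis of the Vovk--Azoury--Warmuth forecaster \citep{vovk2001,azoury2001}, which is what suggested the shrinkage.

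Our hard examples are known ones. For $p>2$, we use the diagonal operators of \citet{raman2024}. For $p\le2$, we use the rank-one construction from scalar regression, due to \citet{cesa1996}; see also \citet[Theorem 4]{vovk2005}.

\section{Preliminaries}

\subsection{Hilbert Space Basics}

Throughout, $\Vcal$ and $\Wcal$ are real Hilbert spaces with countably infinite orthonormal bases $\{e_n\}$ and $\{\psi_n\}$. We write $w\otimes v$ for the operator $x\mapsto\inner{v}{x}w$. A compact operator $f:\Vcal\to\Wcal$ has a singular value decomposition $f=\sum_n s_n\,\varphi_n\otimes\phi_n$, with $s_1\ge s_2\ge\dots\ge0$ and orthonormal families $\{\varphi_n\}$ and $\{\phi_n\}$. Its $p$-Schatten norm $\norm{f}_p$ is the $\ell_p$ norm of $(s_n)$. This is non-increasing in $p$, and $\norm{f}_\infty$ is the operator norm. The compact operators with $\norm{f}_p<\infty$ form the class $S_p(\Vcal,\Wcal)$.

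The Hilbert--Schmidt class $S_2(\Vcal,\Wcal)$ is a Hilbert space. Its inner product is $\inner{g}{h}_2=\sum_n\inner{g(e_n)}{h(e_n)}$, and any orthonormal basis gives the same value. This formula immediately yields
\begin{equation}\label{eq:hs}
\inner{g}{w\otimes v}_2=\inner{g(v)}{w},\qquad
\norm{w\otimes v}_2=\norm{w}\norm{v},\qquad
\norm{fM}_2\le\norm{f}_\infty\norm{M}_2
\end{equation}
for $M\in S_2(\Vcal,\Vcal)$. We use no other operator theory.

\subsection{Online Learning}

Fix $\Xcal\subseteq\Vcal$, $\Ycal\subseteq\Wcal$, and a horizon $T\ge1$. In round $t$, a possibly randomized learner $\Acal$ sees $x_t\in\Xcal$, predicts $\hat y_t\in\Ycal$, and then sees $y_t\in\Ycal$. As in \eqref{eq:source}, the learner may depend on $T$.

\begin{definition}[Regret]
The regret of $\Acal$ against an operator class $\Fcal$ is
\[
\Reg_{\Acal}(T,\Fcal)=\sup_{(x_t,y_t)_{t\le T}}\E\left[\sum_{t=1}^T\norm{\hat y_t-y_t}^2-\inf_{f\in\Fcal}\sum_{t=1}^T\norm{f(x_t)-y_t}^2\right].
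\]
\end{definition}

\begin{definition}[Sequential Rademacher Complexity]
Let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. A \emph{tree} is a sequence of pairs $(x_t,y_t)\in\Xcal\times\Ycal$ whose $t$-th term is a function of $\sigma_1,\dots,\sigma_{t-1}$. We set
\[
\Rad_T(\Fcal)=\sup_{\text{trees}}\ \E\left[\sup_{f\in\Fcal}\sum_{t=1}^T\sigma_t\norm{f(x_t)-y_t}^2\right].
\]
\end{definition}

Online learnability asks for regret $o(T)$. For bounded losses, sequential uniform convergence is equivalent to $\Rad_T(\Fcal)=o(T)$ \citep{rakhlin2015sequential}. We use this equivalence only to interpret our results.

\section{Gradient Descent Learns $p$-Schatten Operators}\label{sec:main}

In this section, we prove a slightly stronger form of \eqref{eq:source}.

\begin{theorem}[Regret and Complexity of Schatten Balls]\label{thm:main}
Let $c>0$ and $p\in[1,\infty]$. Take $\Xcal$ to be the closed unit ball of $\Vcal$, $\Ycal$ the closed ball of radius $c$ in $\Wcal$, and $\Fcal_p=\{f\in S_p(\Vcal,\Wcal):\norm{f}_p\le c\}$. With $\eta=T^{-\min\{1/2,\,1/p\}}$, we have
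\[
\inf_{\Acal}\Reg_{\Acal}(T,\Fcal_p)\le(2\eta-\eta^2)\,c^2T
\qquad\text{and}\qquad
2\eta\,c^2T\le\Rad_T(\Fcal_p)\le3\eta\,c^2T.
\]
In particular, $\inf_{\Acal}\Reg_{\Acal}(T,\Fcal_p)\le\Rad_T(\Fcal_p)\le3c^2\,T^{\max\{1/2,\,1-1/p\}}$, and \eqref{eq:source} holds.
\end{theorem}

The proof uses two lemmas, each proved in a few lines in Appendix~\ref{app}. The first moves the problem into the Hilbert space $S_2(\Vcal,\Wcal)$.

\begin{lemma}[Restriction to $T$ Inputs]\label{lem:restrict}
Let $\Fcal_p$ and $\eta$ be as in Theorem~\ref{thm:main}. For every $f\in\Fcal_p$ and $x_1,\dots,x_T\in\Vcal$, there is $g\in S_2(\Vcal,\Wcal)$ such that $g(x_t)=f(x_t)$ for all $t$ and $\norm{g}_2\le c\eta\sqrt T$.
\end{lemma}

\noindent The operator $g$ depends on the whole sequence of inputs. This is harmless, because only the analysis uses it. The second lemma describes the learner.

\begin{lemma}[Widrow--Hoff with Shrinkage]\label{lem:gd}
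Let $\Hcal$ be a real Hilbert space, let $\Phi_1,\dots,\Phi_T:\Hcal\to\Wcal$ be linear maps of operator norm at most $1$, and let $\norm{y_t}\le c$ for all $t$. Let $\Pi$ be the nearest-point projection onto $\{w\in\Wcal:\norm{w}\le c\}$. For any $\eta\in(0,1]$, set $u_1=0$ and
\[
\hat y_t=\Pi\big((1-\eta)\,\Phi_tu_t\big),\qquad
u_{t+1}=u_t+\eta\,\Phi_t^{\star}(y_t-\Phi_tu_t),
\]
where $\Phi_t^\star$ is the adjoint. Then, for every $u\in\Hcal$,
\[
\sum_{t=1}^T\norm{\hat y_t-y_t}^2-\sum_{t=1}^T\norm{\Phi_tu-y_t}^2\le\eta\,c^2T+\frac{1-\eta}{\eta}\norm{u}^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Regret.} Run the learner of Lemma~\ref{lem:gd} with $\Hcal=S_2(\Vcal,\Wcal)$ and $\Phi_tu=u(x_t)$. This map has norm at most $1$ and is known once $x_t$ is revealed. Given $f\in\Fcal_p$, take $u$ to be the operator $g$ of Lemma~\ref{lem:restrict}, which has the same losses as $f$. The regret is then at most
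\[
\eta\,c^2T+\frac{1-\eta}{\eta}\,c^2\eta^2T=(2\eta-\eta^2)\,c^2T.
\]

\textbf{Lower bound on $\Rad_T$.} Let $w_t=\psi_t$ if $p>2$, and let $w_t=\psi_1$ if $p\le2$. Define
\begin{equation}\label{eq:example}
f_\sigma=c\eta\sum_{t=1}^T\sigma_t\,w_t\otimes e_t.
\end{equation}
For $p>2$, this operator has $T$ nonzero singular values, each equal to $cT^{-1/p}$. For $p\le 2$, it has just one, equal to $c$. Thus $f_\sigma\in\Fcal_p$. The tree $(x_t,y_t)=(e_t,-cw_t)$ gives
\[
\Rad_T(\Fcal_p)\ge\E\sum_{t=1}^T\sigma_t\,c^2(1+\eta\sigma_t)^2=2\eta\,c^2T.
\]

\textbf{Upper bound on $\Rad_T$.} Fix a tree, and put $M=\sum_t\sigma_t\,x_t\otimes x_t$ and $N=\sum_t\sigma_t\,y_t\otimes x_t$. For each realization of the signs and each $f\in\Fcal_p$, take $g$ from Lemma~\ref{lem:restrict}. By \eqref{eq:hs} and Cauchy--Schwarz,
\begin{align*}
\sum_{t=1}^T\sigma_t\left(\norm{f(x_t)-y_t}^2-\norm{y_t}^2\right)
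&=\sum_{t=1}^T\sigma_t\inner{g(x_t)}{f(x_t)-2y_t}\\
&=\inner{g}{fM-2N}_2\le c\eta\sqrt T\,\big(c\norm{M}_2+2\norm{N}_2\big).
\end{align*}
The last expression does not depend on $f$. Each $\sigma_t$ has mean zero given the earlier signs. Hence $\E[\sigma_t\norm{y_t}^2]=0$, and the cross terms in $\E\norm{M}_2^2$ and $\E\norm{N}_2^2$ vanish, leaving $\E\norm{M}_2^2\le T$ and $\E\norm{N}_2^2\le c^2T$. Taking the supremum over $f$, then expectations, and applying Jensen's inequality, we get
\[
\Rad_T(\Fcal_p)\le c\eta\sqrt T\,\big(c\sqrt T+2c\sqrt T\big)=3\eta\,c^2T.\qedhere
\]
\end{proof}

\section{Matching Lower Bounds}

The operators \eqref{eq:example} also show that no learner does better.

\begin{theorem}[Exact Minimax Regret of Schatten Balls]\label{thm:exact}
In the setting of Theorem~\ref{thm:main},
\[
\inf_{\Acal}\Reg_{\Acal}(T,\Fcal_p)=(2\eta-\eta^2)\,c^2T=
\begin{cases}
c^2\,(2\sqrt T-1), & 1\le p\le2,\\[2pt]
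c^2\,\big(2T^{1-1/p}-T^{1-2/p}\big), & 2<p\le\infty.
\end{cases}
\]
\end{theorem}

\noindent Theorem~\ref{thm:exact} implies the lower bound $c^2T^{1-1/p}$ of \citet[Section 4]{raman2024}, and with it their conclusion that $\Fcal_\infty$ is not online learnable. For $p<2$, their lower bound is loose, as they conjectured, but no rate faster than $\sqrt T$ is possible.

\begin{proof}
Theorem~\ref{thm:main} gives the upper bound. For the lower bound, present the random stream $(x_t,y_t)=(e_t,c\sigma_tw_t)$. The prediction $\hat y_t$ of any learner is independent of $\sigma_t$, so
\[
\E\norm{\hat y_t-y_t}^2=\E\norm{\hat y_t}^2+c^2\ge c^2.
\]
The operator $f_\sigma$ has loss $c^2(1-\eta)^2$ in every round. Averaged over $\sigma$, the expected regret is therefore at least $c^2T\big(1-(1-\eta)^2\big)$. Some fixed $\sigma$ attains at least this average.
\end{proof}

\section{A Bounded Learnable Class without Uniform Convergence}

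\citet[Section 5]{raman2024}, adapting an example of \citet{natarajan1989}, construct a subset of $S_1(\Vcal,\Vcal)$ with Rademacher complexity at least $T/2$ and regret at most $2+8\sqrt{T\log(2T)}$. Their instances lie in the $\ell_1$ unit ball, their class is unbounded in operator norm, and their learner aggregates experts built from the large coordinates of past targets. They ask whether a uniform bound on the operator norm makes learnability and sequential uniform convergence equivalent. It does not. We keep their idea of giving different operators orthogonal ranges, and apply Lemma~\ref{lem:gd}.

\begin{theorem}[Separation in the Operator Norm Ball]\label{thm:sep}
Let $\Xcal$ be any subset of the closed unit ball of $\Vcal$ that contains every $e_n$, and let $\Ycal$ be the closed unit ball of $\Wcal$. There is a class $\Fcal$ of finite-rank operators, each of operator norm at most $1$, such that for all $T$:
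\begin{itemize}
\item[\emph{(i)}] $\Rad_T(\Fcal)\ge T/2$;
\item[\emph{(ii)}] $\inf_{\Acal}\Reg_{\Acal}(T,\Fcal)\le2\sqrt T-1$.
\end{itemize}
\end{theorem}

\noindent Taking $\Wcal=\Vcal$ and $\Xcal$ to be the $\ell_1$ unit ball recovers their theorem with a smaller regret.

\begin{proof}
Let $\Ical$ be the countable collection of finite subsets of $\mathbb N$, and relabel the basis of $\Wcal$ as $\{\psi_{I,n}:I\in\Ical,\ n\in\mathbb N\}$. Define
\[
f_I=\sum_{n\in I}\psi_{I,n}\otimes e_n,\qquad\Fcal=\{f_I:I\in\Ical\}.
\]
These operators have finite rank, operator norm at most $1$, and mutually orthogonal ranges.

\textbf{Proof of (i).} Use the tree $(x_t,y_t)=(e_t,0)$ and choose $I=\{t\le T:\sigma_t=1\}$. Then $\sum_t\sigma_t\norm{f_I(e_t)}^2=|I|$, which has mean $T/2$.

\textbf{Proof of (ii).} Let $\Hcal=\ell_2(\Ical)$ and $\Phi_tu=\sum_Iu(I)\,f_I(x_t)$. Since the ranges are orthogonal,
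\[
\norm{\Phi_tu}^2=\sum_Iu(I)^2\norm{f_I(x_t)}^2\le\norm{u}^2.
\]
The $I$-th standard unit vector $u$ satisfies $\Phi_tu=f_I(x_t)$ for all $t$. Lemma~\ref{lem:gd} with $c=1$ and $\eta=T^{-1/2}$ now bounds the regret by $\sqrt T+(\sqrt T-1)$.
\end{proof}

\section{Discussion and Open Questions}

We derived \eqref{eq:source} from a restriction lemma, a telescoping sum, a second moment, and one example. The comparison between regret and Rademacher complexity became easy because both can be estimated directly for $\Fcal_p$. Our argument does not reprove the comparison of \citet{rakhlin2015online} for general classes.

Theorem~\ref{thm:exact} determines the regret exactly, while Theorem~\ref{thm:main} only places $\Rad_T(\Fcal_p)$ between $2\eta c^2T$ and $3\eta c^2T$. This leaves the following question.
\begin{center}
What is the exact value of $\Rad_T(\Fcal_p)$?
\end{center}
We have also not addressed the gap between the upper and lower bounds for the batch setting in \citet[Section 4.1]{raman2024}.

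\appendix

\section{Proofs of the Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:restrict}}

If $p\le2$, take $g=f$, since $\norm{f}_2\le\norm{f}_p\le c=c\eta\sqrt T$. If $p>2$, take $g=fP$, where $P$ is the orthogonal projection onto the span of $x_1,\dots,x_T$. Let $v_1,\dots,v_d$ be an orthonormal basis of this span, so that $d\le T$. The singular value decomposition of $f$ gives
\[
\norm{g}_2^2=\sum_{j=1}^d\norm{f(v_j)}^2=\sum_na_ns_n^2,
\qquad\text{where }a_n=\sum_{j=1}^d\inner{\phi_n}{v_j}^2.
\]
By Bessel's inequality, $0\le a_n\le1$ and $\sum_na_n\le T$. As $(s_n)$ is non-increasing, such a weighted sum is largest when the first $T$ weights equal $1$. The power mean inequality for these $T$ numbers then gives
\[
\norm{g}_2^2\le\sum_{n=1}^Ts_n^2\le T^{1-2/p}\norm{f}_p^2\le c^2\eta^2T,
\]
including when $p=\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:gd}}

Write $r_t=y_t-\Phi_tu_t$ and $d_t=y_t-\Phi_tu$. Since $\Phi_t(u_t-u)=d_t-r_t$ and $\norm{\Phi_t^\star r_t}\le\norm{r_t}$, expanding the square gives
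\[
\norm{u_{t+1}-u}^2-\norm{u_t-u}^2\le2\eta\inner{r_t}{d_t}-\eta(2-\eta)\norm{r_t}^2.
\]
Multiply by $(1-\eta)/\eta$ and use $2(1-\eta)\inner{r_t}{d_t}\le(1-\eta)^2\norm{r_t}^2+\norm{d_t}^2$ to get
\[
\frac{1-\eta}{\eta}\left(\norm{u_{t+1}-u}^2-\norm{u_t-u}^2\right)\le\norm{d_t}^2-(1-\eta)\norm{r_t}^2.
\]
The projection $\Pi$ does not increase the distance to $y_t$, and the squared norm is convex, so
\[
\norm{y_t-\hat y_t}^2\le\norm{(1-\eta)r_t+\eta y_t}^2\le(1-\eta)\norm{r_t}^2+\eta c^2.
\]
Add the last two displays and sum over $t$. The terms in $r_t$ cancel, and the squared distances telescope to $\norm{u_{T+1}-u}^2-\norm{u}^2\ge-\norm{u}^2$. This is the claimed bound. \qed

\end{document}
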